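# Series of Sigmoidal Functions with Unique Coefficients: Tail Threshold and Order of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the sigmoidal approximants of Costarelli and Spigler can be replaced by the partial sums of a series with unique coefficients, that is, whether functions $\sigma(w_kx+b_k)$ can form a Schauder basis of $C[0,1]$. For the logistic, Gompertz and arctan functions they never do. For an arbitrary continuous sigmoidal $\sigma$, and for bases whose elements have norms bounded away from zero, we bound the error on the Lipschitz class from below in terms of the tails of $\sigma$. The bound excludes the order $\mathcal O(1/N)$ for every $\sigma$, and it excludes all such bases if $\sigma$ approaches its limits at the rate $\mathcal O(1/|x|)$. Examples show that both conclusions are optimal. A multivariate lower bound is also given.

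**Key Words**: Sigmoidal functions, Schauder bases, lower bounds, order of approximation, neural networks.

**AMS Subject Classifications**: 41A25, 41A30, 46B15

## 1 Introduction

In this paper, we study what is lost when approximation by sigmoidal functions is required to come from a unique series expansion. Building on [2,4], Costarelli and Spigler [3] approximate a continuous function $f$ by

$$G_Nf(x)=f(x_0)\sigma(w(x-x_{-1}))+\sum_{k=1}^N[f(x_k)-f(x_{k-1})]\,\sigma(w(x-x_k)),$$

where $\sigma$ is any bounded sigmoidal function. For Lipschitz $f$ the error is $\mathcal O(1/N)$ (see also [1]). They point out that these sums are not the partial sums of a series, since both the nodes $x_k$ and the weight $w$ change with $N$. It is natural to seek instead an expansion

$$f(x)=\sum_{k=1}^\infty a_k\,\sigma(w_kx+b_k), \tag{1.1}$$

in which $w_k,b_k$ are fixed and the $a_k$ are uniquely determined by $f$.

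Without uniqueness, this is easily done with the same accuracy (Proposition 2.1). With uniqueness, the situation is as follows. Here $\sigma$ is continuous, and a basis is called *nondegenerate* if the norms of its elements are bounded away from zero.

1. No nondegenerate basis of the form (1.1) has order $\mathcal O(1/N)$ on the Lipschitz class (Theorem 3.1). Yet, for every $\gamma_N\to\infty$, some non-monotone $\sigma$ generates one of order $\gamma_N/N$ (Theorem 4.2).
2. No nondegenerate basis exists if the tails of $\sigma$ are $\mathcal O(1/|x|)$ (Theorem 3.1). Yet, for every continuous nonincreasing $T>0$ with $rT(r)$ unbounded, some analytic, strictly increasing $\sigma$ with tails below $T$ generates one (Theorem 4.1).
3. None of the continuous sigmoidal functions listed in [3, Section 6] generates a basis at all, degenerate or not (Theorem 6.1). The arctan function lies exactly at the threshold.

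The closest earlier work is that of Ganesh, Bose and Rajagopalan [6], who state that dyadic ramp functions form a Schauder basis of $C[0,1]$. Their argument gives expansions with bounded coefficient functionals, but not uniqueness, since the ramps of one level are linear combinations of those of the next. Theorem 6.1 shows that no other choice of ramps gives a basis. Expansions without uniqueness also follow from a general theorem of Freeman, Powell and Taylor [5]. In Petrushev's bases [11], each element is a combination of several dilates and translates. Lower bounds with free parameters are known for specific activation functions [7], but no such bound holds for all $\sigma$, by the work of Maiorov and Pinkus [10].

Our examples borrow two ideas. Storing prescribed functions in the tail of $\sigma$ goes back to [10]. Distributing one vector among several basis elements, and recovering it from an alternating sum, is used for positive bases in [5,8].

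Section 2 fixes the notation. The lower bound is proved in Section 3, and the two examples are built in Section 4. Section 5 treats several variables, and Section 6 the classical sigmoidal functions.

## 2 Notation and preliminary results

We write $\|\cdot\|$ for the sup norm on $[0,1]$, $\operatorname{Lip}f$ for the Lipschitz constant, and $\omega(f,\cdot)$ for the modulus of continuity. Positive constants $c,C$ may depend on $\sigma$ and on the basis, but not on $N$ or $f$.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. With $H$ the Heaviside function, set

$$\tau(r):=\sup_{|u|\ge r}|\sigma(u)-H(u)|,\qquad \Lambda(N):=1+\sup_{0\le r\le N}r\tau(r).$$

Since $\tau(r)\to0$, we have $\Lambda(N)=o(N)$.

**Definition 2.1.** A *neuron* is a function $\sigma(wx+b)$ with $w,b\in\mathbb R$. If $w\ne0$, its *node* is $t=-b/w$. A *$\sigma$-basis* is a Schauder basis $(\phi_k)_{k\ge1}$ of $C[0,1]$ consisting of neurons. It is *nondegenerate* if $\inf_k\|\phi_k\|>0$.

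Nondegeneracy is automatic when the nodes lie in $[0,1]$ and $\sigma(0)\ne0$.

For any Schauder basis $(\phi_k)$, let $\mu_k$ be the coefficient functionals, regarded as signed measures, and let $S_Nf:=\sum_{k\le N}\mu_k(f)\phi_k$. The norms $\|S_N\|$ and the products $\|\mu_k\|\,\|\phi_k\|$ are bounded [9, Section 1.a]. In particular,

$$\|f-S_Nf\|\le C\operatorname{dist}(f,\operatorname{span}\{\phi_1,\dots,\phi_N\}). \tag{2.1}$$

On any set of indices where $\|\phi_k\|$ is bounded away from zero, there is a constant $K$ such that

$$\|\mu_k\|\le K,\qquad \|\phi_j-\phi_k\|\ge1/K\quad(j\ne k),\qquad \mu_k(1)\to0. \tag{2.2}$$

We measure accuracy by

$$E_N:=\sup\{\|f-S_Nf\|:\ \|f\|\le1,\ \operatorname{Lip}f\le1\}.$$

The supremum is taken over a compact set, so $E_N\to0$.

The following routine observation shows that uniqueness is the only difficulty.

**Proposition 2.1.** *For every $\sigma$ there are neurons $\phi_k$ and bounded linear functionals $a_k$ such that $\|f-\sum_{k\le N}a_k(f)\phi_k\|\le C\omega(f,1/N)$ for all $f\in C[0,1]$ and all $N$.*

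*Proof.* For $h=2^{-n}$, choose $w_n>0$ with $\tau(w_nh)\le h$, and put

$$T_nf:=f(0)+\sum_{i=1}^{2^n}[f(ih)-f((i-1)h)]\,\sigma(w_n(x-ih)).$$

List the terms of $T_0f$. Then, for $n=0,1,\dots$, list the nonconstant terms of $T_{n+1}f$ and of $-T_nf$ in order of increasing nodes.

A partial sum ending in stage $n$ has $N\le C/h$. It equals $f(0)$, plus the terms of $T_{n+1}f$ with nodes up to some $p$, plus the terms of $T_nf$ with nodes beyond some $p'$, where $|p-p'|\le h$. Replacing $\sigma$ by $H$ changes it by at most $C\omega(f,h)$. The resulting step function is within $C\omega(f,h)$ of $f$, by telescoping. □

## 3 A lower bound for sigmoidal bases

We first show that the neurons of a basis must become steep quickly, and that their nodes leave a gap.

**Lemma 3.1.** *Let $(\phi_k)$ be a $\sigma$-basis, $\phi_k(x)=\sigma(w_kx+b_k)$, and let $\mathcal N$ be a set of indices with $\inf_{k\in\mathcal N}\|\phi_k\|>0$. Then*

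$$\sum_{k\in\mathcal N}\frac1{1+|w_k|}<\infty,$$

*and some subinterval of $[0,1]$ contains none of the nodes $t_k$, $k\in\mathcal N$.*

*Proof.* We may assume that $\mathcal N$ is infinite. All indices below belong to $\mathcal N$, and $K$ is as in (2.2). Choose a nonconstant $\tilde\sigma\in C^1(\mathbb R)$ with $\sup|\sigma-\tilde\sigma|\le1/(4K)$ and with $\tilde\sigma'$ supported in some $[-R_0,R_0]$. Set

$$\eta:=\Big(4\int|\tilde\sigma'|\Big)^{-1},\qquad \beta:=\big(4K\max|\tilde\sigma'|\big)^{-1}.$$

Call $k$ *good* if $|\mu_k(1)|<\eta/2$ and $|\mu_k(1)|\sup|\tilde\sigma|\le1/4$. All but finitely many $k$ are good.

*Step 1: an interval attached to each good $k$.* Let $F_k(t):=\mu_k((t,1])$ and $\tilde\phi_k(x):=\tilde\sigma(w_kx+b_k)$. Then

$$\frac34\le\mu_k(\tilde\phi_k)=\tilde\phi_k(0)\mu_k(1)+\int_0^1\tilde\phi_k'(t)F_k(t)\,dt.$$

Thus the integral is at least $1/2$, and $w_k\ne0$. The points where $|F_k|<\eta$ contribute at most $1/4$ to it. Since $|F_k|\le K$, the set

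$$A_k:=\{t\in[0,1]:\ |w_k(t-t_k)|\le R_0,\ |F_k(t)|\ge\eta\}$$

has measure at least $\beta/|w_k|$. In particular, $|w_k|\ge\beta$.

Fix $0<\rho\le\beta$ with $(1+\sup|\sigma|)K\rho/\beta\le\eta/4$. Divide $[0,1]$ into equal intervals of length $h_k\in[\rho/(2|w_k|),\rho/|w_k|]$. At least $\beta/\rho$ of the corresponding open intervals meet $A_k$. One of these, say $J_k$, therefore satisfies $|\mu_k|(J_k)\le K\rho/\beta$.

*Step 2: much steeper neurons avoid $J_k$.* Fix $R>0$ with $K\tau(R)\le\eta/4$, and put $C_1:=16(R+R_0+\rho)/\rho$. We claim that

$$|w_j|\ge C_1|w_k|\quad\Longrightarrow\quad t_j\text{ is not in the middle half of }J_k. \tag{3.1}$$

Suppose otherwise, and take $t\in J_k\cap A_k$. Let $\chi$ be the indicator of $(t,1]$ if $w_j>0$, and of $[0,t]$ if $w_j<0$. Then $|\mu_k(\chi)|>\eta/2$.

Outside $J_k$ we have $|w_j(x-t_j)|\ge R$, hence $|\phi_j-\chi|\le\tau(R)$. It follows that

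$$|\mu_k(\phi_j-\chi)|\le K\tau(R)+(1+\sup|\sigma|)\,|\mu_k|(J_k)\le\eta/2.$$

Thus $\mu_k(\phi_j)\ne0$, although $j\ne k$. This proves (3.1).

*Step 3: bounded overlap.* Let $J_k'$ be the middle quarter of $J_k$. Fix $x$, and consider the good indices $j$ with $x\in J_j'$. Each satisfies $|w_j(x-t_j)|\le R_0+\rho$. If two of them had $|w_j|\ge C_1|w_k|$, we would get $|x-t_j|<h_k/8$, contrary to (3.1). Hence their weights agree in modulus up to the factor $C_1$.

After one common affine change of variable, the corresponding neurons thus belong to

$$\{\sigma(\lambda\,\cdot+b):\ C_1^{-1}\le|\lambda|\le C_1,\ |b|\le R_0+\rho\}.$$

This family is compact in the sup norm on $\mathbb R$. By the separation in (2.2), the number of these indices is bounded independently of $x$.

Consequently $\sum|J_k'|<\infty$, which is the first assertion. It implies $|w_j|\to\infty$. By (3.1), the middle half of a fixed $J_k$ then contains only finitely many nodes, and the second assertion follows. □

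The next lemma is a trace estimate, valid for every basis. We write $\operatorname{osc}_J\phi:=\max_J\phi-\min_J\phi$.

**Lemma 3.2.** *Let $(\phi_k)$ be a Schauder basis of $C[0,1]$, let $J\subset[0,1]$ be a closed interval of positive length, and set*

$$D_N:=\sum_{k\le N}\frac{\operatorname{osc}_J\phi_k}{\|\phi_k\|}.$$

*Then $E_N\ge c/(1+D_N)$, with $c>0$ independent of $N$. In particular, $D_N\to\infty$.*

*Proof.* Normalize so that $\|\phi_k\|=1$ and $\|\mu_k\|\le K$. Divide $J$ into $m:=\lfloor2KD_N\rfloor+1$ equal intervals. Let $f_i$ be the tent function of height one on the $i$th interval. Let $\lambda_i(g)$ be the value of $g$ at its midpoint minus the value at its left endpoint.

The tents have disjoint supports, so $\sum_i|\mu_k(f_i)|\le K$. Hence

$$\sum_{i=1}^m\lambda_i(S_Nf_i)=\sum_{k\le N}\sum_{i=1}^m\mu_k(f_i)\lambda_i(\phi_k)\le KD_N<\frac m2.$$

Since $\lambda_i(f_i)=1$, some $i$ satisfies $\|f_i-S_Nf_i\|>1/4$. As $\operatorname{Lip}f_i=2m/|J|$, we obtain $E_N\ge|J|/(8m)$. The last assertion follows from $E_N\to0$. □

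We can now prove the lower bound.

**Theorem 3.1.** *Let $\sigma$ be a continuous sigmoidal function. Every nondegenerate $\sigma$-basis satisfies*

$$E_N\ge\frac{c}{\Lambda(N)},\qquad N\ge1. \tag{3.2}$$

*In particular:*

*(i) $NE_N\to\infty$, and there is a Lipschitz function $f$ with*

$$\limsup_{N\to\infty}N\operatorname{dist}(f,\operatorname{span}\{\phi_1,\dots,\phi_N\})=\infty;$$

*(ii) if $\tau(r)=\mathcal O(r^{-\alpha})$ with $0<\alpha<1$, then $E_N\ge cN^{\alpha-1}$;*

*(iii) if $\tau(r)=\mathcal O(1/r)$, there is no nondegenerate $\sigma$-basis.*

*Proof.* By Lemma 3.1, there is an interval $J$ at distance $\delta>0$ from all nodes. For $w_k\ne0$,

$$\operatorname{osc}_J\phi_k\le2\tau(\delta|w_k|). \tag{3.3}$$

Considering $r\le N$ and $r>N$ separately, we see that $\tau(r)\le\Lambda(N)(1/r+1/N)$ for all $r>0$. Since $\sum_{w_k\ne0}1/|w_k|<\infty$, this gives $D_N\le C\Lambda(N)$. Lemma 3.2 now yields (3.2).

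Statement (i) follows from $\Lambda(N)=o(N)$, the uniform boundedness principle on the Lipschitz space, and (2.1). Statement (ii) is immediate. In case (iii), $\Lambda$ is bounded, which contradicts $E_N\to0$. □

**Remark 3.1.** Nondegeneracy cannot be dropped for general $\sigma$. If $(e_k)$ is the Faber–Schauder basis, one can prescribe $\sigma(x-2k)=2^{-k}e_k(x)$ for $x\in[0,1]$ and $k\ge1$, in the manner of [10]. This gives a degenerate basis with $E_N=\mathcal O(1/N)$.

## 4 Construction of sigmoidal bases

We now show that parts (i) and (iii) of Theorem 3.1 are optimal. By Lemmas 3.1 and 3.2, a basis must reproduce functions on some interval by means of its tails alone. We first describe a model basis that does so.

Fix the following data:

(a) points $1=p_0>p_1>\cdots\to0$, defining the *cells* $I_k:=[p_{k+1},p_k]$;

(b) continuous functions $s_k$, $k\ge0$, with $s_k=0$ on $[0,p_{k+1}]$, $s_k=1$ on $[p_k,1]$, and $\|s_k\|\le2$;

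(c) a partition of $\{1,2,\dots\}$ into consecutive blocks $B_1,B_2,\dots$ of even lengths $2M_j$. We put $n_j:=\max B_j$ and $n_0:=0$.

For $k,l\ge0$, divide $I_k$ into $2^l$ equal parts and take the tents of height one on these parts. List all the tents as $z_1,z_2,\dots$, in order of increasing $k+l$, breaking ties by a fixed rule. Define

$$u_j:=\sum_{k\in B_j}(-1)^ks_k,\qquad g_{2i-1}:=z_i,\qquad g_{2i}:=u_i,$$

and

$$\psi_0:=s_0,\qquad \psi_k:=s_k+(-1)^k\frac{50}{M_j}\,g_j\quad(k\in B_j). \tag{4.1}$$

The function $u_j$ is supported in the cells of $B_j$, and $1\le\|u_j\|\le3$. The tent $z_i$ lies in a cell of index less than $i$. Hence $g_j$ is supported in the cells preceding $B_j$, depends only on the data of those cells, and vanishes at $1$. This allows the data to be chosen recursively.

For a scalar sequence $a$, write $[a]:=\sup_{m\le n}|\sum_{k=m}^na_k|$.

**Lemma 4.1.** *The sequence $1,\psi_0,\psi_1,\dots$ is a Schauder basis of $C[0,1]$. So is $1,\tilde\psi_0,\tilde\psi_1,\dots$, provided that the $\tilde\psi_k$ are continuous and, for all finitely supported $a$,*

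$$\Big\|\sum_ka_k(\tilde\psi_k-\psi_k)\Big\|\le\frac{[a]}{100}. \tag{4.2}$$

*Proof.* We work in $X:=\{f\in C[0,1]:f(0)=0\}$. On $I_n$ we have $\sum_ka_ks_k=a_ns_n+\sum_{k>n}a_k$. Thus $\sum a_ks_k$ converges uniformly whenever $\sum a_k$ converges, and

$$\tfrac12[a]\le\Big\|\sum_ka_ks_k\Big\|\le3[a]. \tag{4.3}$$

Set

$$\Delta_kf:=f(p_k)-f(p_{k+1}),\qquad u_j^*:=\frac1{2M_j}\sum_{k\in B_j}(-1)^k\Delta_k,$$

$$Pf:=\sum_k\Delta_k(f)s_k,\qquad Qf:=\sum_ju_j^*(f)u_j.$$

The operators $P$ and $Q$ are projections of norm at most $6$, with $PQ=QP=Q$. The kernel $Z$ of $P$ consists of the functions vanishing at every $p_k$. The sequence $(z_i)$ is a basis of $Z$ whose partial sums are piecewise linear interpolants.

Consequently, $(g_j)$ is a basis of $W:=Z\oplus QX$, which is the range of the projection $\Pi:=I-P+Q$. Its coefficient functionals $g_j^*$ have norm at most $2\|I-P\|\le14$. Denote its partial sum operators by $V_m$.

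Since the $u_j$ have disjoint supports, the operator

$$Dv:=\sum_jg_j^*(v)u_j$$

maps $W$ into $W$ and has norm at most $42$. Hence $100+D$ is invertible on $W$. For $f\in X$, define

$$v:=(100+D)^{-1}\Pi f,\qquad Lf:=(P-Q)f+Dv,\qquad a_k(f):=\Delta_k(Lf).$$

Then $\|L\|\le12+42\cdot13/58<22$. Moreover,

$$Lf=\sum_ka_k(f)s_k,\qquad f=Lf+100v,\qquad u_j^*(Lf)=g_j^*(v). \tag{4.4}$$

For $k\in B_j$, formula (4.1) can be written as

$$\psi_k=(P-Q)s_k+(100+D)\big(u_j^*(s_k)g_j\big).$$

It follows that $L\psi_k=s_k$, and this also holds for $k=0$. Thus the functionals $a_k$ are biorthogonal to the $\psi_k$.

By (4.1) and (4.4),

$$f-\sum_{k\le n_m}a_k(f)\psi_k=\sum_{k>n_m}a_k(f)s_k+100(v-V_mv), \tag{4.5}$$

which tends to zero as $m\to\infty$. An incomplete block contributes a segment of the convergent series $\sum a_k(f)s_k$, plus a term of norm at most $300\max|a_k(f)|$, the maximum being taken over that block. Both tend to zero. Hence $(\psi_k)$ is a basis of $X$, and the first assertion follows.

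Finally, (4.3) gives $[a(f-f(0))]\le88\|f\|$ for all $f\in C[0,1]$. Under (4.2), the linear map that fixes $1$ and sends $\psi_k$ to $\tilde\psi_k$ is therefore within $0.88$ of the identity. It extends to an automorphism of $C[0,1]$. □

Our first example shows that the threshold $1/r$ is exact, even among analytic increasing functions.

**Theorem 4.1.** *Let $T:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\sup_rrT(r)=\infty$. There is a real-analytic sigmoidal function $\sigma$, with $\sigma'>0$ and $\tau(r)\le T(r)$ for $r\ge1$, which has a nondegenerate $\sigma$-basis. This basis consists of a constant and of neurons with positive weights and nodes in $(0,1)$.*

*Proof.* We construct nondecreasing functions $\sigma_j\in C^1(\mathbb R)$, equal to $0$ on $(-\infty,0]$ and to a constant $\beta_j\in[1,2]$ on $[r_j,\infty)$. The data (a)–(c) are chosen along the way, with $0\le s_k\le1$. This ensures that $u_j\ge0$, and hence $g_j\ge0$. The $k$th neuron will have node $t_k:=p_{k+1}$.

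Start with any such $\sigma_0$ having $r_0=\beta_0=1$. Take $p_1=1/2$, $w_0=2$ and $s_0(x)=\sigma_0(2x-1)$. Put $\varepsilon_j:=10^{-5}2^{-j}$.

*Step 1: the recursion.* Suppose that $\sigma_{j-1}$ and the data preceding $B_j$ are known. Then $g_j$ is known, and is supported in $[\ell,1]$, where $\ell:=p_{n_{j-1}+1}\le1/2$. Extend it by zero to $\mathbb R$. For $q\in[1/2,1)$, let

$$\Theta(x):=\frac1{\log(1/q)}\int_{-\infty}^xg_j(y)\,\frac{dy}y.$$

This function is nondecreasing and $C^1$. It vanishes for $x\le\ell$ and is constant for $x\ge1$. Since $\Theta(x)-\Theta(qx)$ is an average of $g_j$ over $[qx,x]$, we can fix $q$ so that

$$|\Theta(x)-\Theta(qx)-g_j(x)|\le\varepsilon_j,\qquad 0\le x\le1. \tag{4.6}$$

Now choose $r_j$, and set $M_j:=\lceil\sqrt{r_j/T(r_j)}\,\rceil$ and $h_j:=2r_{j-1}/r_j$. As $r_jT(r_j)\to\infty$, we have $r_j\to\infty$, $M_j/r_j\to0$ and $M_jT(r_j)\to\infty$. We can therefore arrange that

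$$\ell r_j\ge r_{j-1},\qquad (2M_j+1)h_j\le\min\Big\{\frac\ell2,\frac{\varepsilon_j}{\operatorname{Lip}\Theta}\Big\},\qquad \frac{\Theta(1)}{M_j}\le\varepsilon_jT(r_j). \tag{4.7}$$

Define

$$\sigma_j(u):=\sigma_{j-1}(u)+\beta_{j-1}\frac{100}{M_j}\,\Theta(u/r_j).$$

Then $\beta_j-\beta_{j-1}\le200\varepsilon_jT(r_j)$, so that $\beta_j$ stays in $[1,2]$.

Let the points $t_k=p_{k+1}$, $k\in B_j$, be $2M_jh_j,\dots,2h_j,h_j$. Put $w_k:=r_j$ for even $k$ and $w_k:=qr_j$ for odd $k$, and set

$$s_k(x):=\sigma_{j-1}(w_k(x-t_k))/\beta_{j-1}.$$

Each new cell has length at least $h_j$, and $w_kh_j\ge r_{j-1}$. Hence (b) holds.

*Step 2: the limit function.* By the first condition in (4.7), the function $\sigma_\infty:=\lim\sigma_j$ coincides with $\sigma_j$ on $(-\infty,r_j]$. Let $\beta:=\lim\beta_j$. For $r_{j-1}\le u\le r_j$,

$$0\le\beta-\sigma_\infty(u)\le\sum_{i\ge j}200\varepsilon_iT(r_i)\le T(u)/2. \tag{4.8}$$

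Put $\tilde\psi_k(x):=\sigma_\infty(w_k(x-t_k))/\beta_{j-1}$ for $k\in B_j$, and $\tilde\psi_0(x):=\sigma_\infty(2x-1)=\psi_0(x)$. For $k\in B_j$ and $x\in[0,1]$,

$$\tilde\psi_k(x)=s_k(x)+\frac{100}{M_j}\,\Theta\big(w_k(x-t_k)/r_j\big).$$

By (4.7), replacing $t_k$ by $0$ changes the value of $\Theta$ by at most $\varepsilon_j$. Writing $\bar\Theta(x):=(\Theta(x)+\Theta(qx))/2$ and using (4.6), we obtain

$$\tilde\psi_k-\psi_k=\frac{100}{M_j}(\bar\Theta+e_k),\qquad\|e_k\|\le2\varepsilon_j.$$

The function $\bar\Theta$ is the same throughout the block. Hence

$$\Big\|\sum_{k\in B_j}a_k(\tilde\psi_k-\psi_k)\Big\|\le\Big(\frac{100\,\Theta(1)}{M_j}+400\varepsilon_j\Big)[a]\le500\varepsilon_j[a].$$

Summing over $j$ gives (4.2), with $[a]/200$ on the right.

*Step 3: analyticity.* Let $\chi(u):=e^{-|u|}T(|u|)$, and let $\theta$ be the sigmoidal function with derivative proportional to $e^{-|u|}\chi(u)$. Then $|\theta-\sigma_0|\le C\chi$. For $0<\delta<1$, the $C^1$ function $\sigma_\infty+\delta(\theta-\sigma_0)$ has positive derivative, because $\sigma_\infty'\ge\sigma_0'$.

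By Whitney's theorem [12, Lemma 6], a $C^1$ function on $\mathbb R$ can be approximated, together with its derivative, by a real-analytic function within any prescribed positive continuous pointwise tolerance. We thus obtain a real-analytic $\hat\sigma$ with

$$\hat\sigma'>0,\qquad|\hat\sigma-\sigma_\infty|\le C\delta\chi,$$

where $C$ is independent of $\delta$.

We claim that $\sum_ke^{-w_k|x-t_k|}$ is bounded on $[0,1]$. In the block $B_j$, the nodes have spacing $h_j$ and $w_k\ge r_{j-1}/h_j$. So the block contributes at most $C$, and at most $Ce^{-r_{j-1}/2}$ if $x\notin[h_j/2,(2M_j+1)h_j)$. By (4.7), these intervals are pairwise disjoint and $r_j\ge2^j$. The claim follows.

Since $|a_k|\le[a]$, condition (4.2) still holds with $\hat\sigma$ in place of $\sigma_\infty$ when $\delta$ is small. Lemma 4.1 then gives a basis of neurons of $\sigma:=\hat\sigma/\beta$. It is nondegenerate because $\sigma(0)>0$. For small $\delta$, the bound $\tau\le T$ on $[1,\infty)$ follows from (4.8). □

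Our second example shows that uniqueness need not cost more than an arbitrarily slowly growing factor.

**Theorem 4.2.** *Let $\gamma_N>0$ and $\gamma_N\to\infty$. There are a continuous sigmoidal function $\sigma$ and weights $w_k>0$ such that $1,\sigma(w_0x),\sigma(w_1x),\dots$ is a nondegenerate $\sigma$-basis, and*

$$\|f-S_Nf\|\le C\,\omega(f,\gamma_N/N)\qquad\text{for all }f\in C[0,1]\text{ and }N\ge1.$$

*Proof.* Replacing $\gamma_N$ by $\inf_{n\ge N}\gamma_n$, we may assume that it is nondecreasing. Choose nondecreasing integers $M_j\to\infty$ with $150\le M_j\le C\gamma_j$.

*Step 1: the construction.* Let $\psi_0(x)=s_0(x):=\max\{2x-1,0\}$. Suppose that $\psi_{k-1}$ is Lipschitz, vanishes near $0$, and satisfies $\psi_{k-1}(1)=1$ and $\|\psi_{k-1}\|\le2$. Choose $0<p_k<p_{k-1}$ such that

$$\psi_{k-1}=0\ \text{ on }[0,p_k],\qquad p_k(1+\operatorname{Lip}\psi_{k-1})\le2^{-k}. \tag{4.9}$$

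Set $s_k(x):=\psi_{k-1}(\min\{x/p_k,1\})$, and define $\psi_k$ by (4.1). For $k\in B_j$, we have $\psi_k=s_k$ on $[0,p_k]$, and

$$|\psi_k-1|\le150/M_j\le1\quad\text{on }[p_k,1].$$

Thus the recursion continues, and (b) holds.

Let $w_0:=1$ and $w_k:=w_{k-1}/p_k$. Define $\sigma(u):=0$ for $u\le0$, and $\sigma(u):=\psi_k(u/w_k)$ for $0\le u\le w_k$. These definitions are consistent, since $\psi_k(p_kx)=\psi_{k-1}(x)$ on $[0,1]$. On $[w_{k-1},w_k]$ we have $|\sigma-1|\le150/M_j$, so $\sigma$ is sigmoidal. By Lemma 4.1, the neurons $\sigma(w_kx)=\psi_k(x)$, together with $1$, form a basis. It is nondegenerate because $\psi_k(1)=1$.

*Step 2: the error after $m$ blocks.* We use the notation of the proof of Lemma 4.1. For $y\in W$, put

$$\|y\|_*:=\sup_{m\ge0}(m+1)\|y-V_my\|.$$

Let $f(0)=0$ and $\operatorname{Lip}f\le1$. Since $|\Delta_kf|\le p_k$, (4.9) shows that $f-Pf$ has Lipschitz constant at most $3\cdot2^{-k}/p_k$ on $I_k$.

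There are fewer than $2^{n+1}$ tents with $k+l<n$. Any partial sum containing all of them interpolates $f-Pf$ on $I_k$ with mesh at most $2^{k-n}p_k$, hence with error at most $3\cdot2^{-n}$. Also, $|u_j^*(f)|\le p_j\le2^{-j}$. Since $\Pi f=(f-Pf)+Qf$, we conclude that $\|\Pi f\|_*\le C$.

Next, $\|g_j\|\ge1$ implies $|g_j^*(y)|\le2\|y\|_*/j$. Since $Dy=\sum_jg_j^*(y)g_{2j}$,

$$\|Dy-V_mDy\|\le3\sup_{2j>m}|g_j^*(y)|\le\frac{12\|y\|_*}{m+1}.$$

Thus $\|Dy\|_*\le12\|y\|_*$. The Neumann series for $v=(100+D)^{-1}\Pi f$ now gives $\|v\|_*\le C$.

The first term on the right of (4.5) equals $Lf$ on $[0,p_{n_m+1}]$ and is constant beyond. Its norm is therefore at most $Cp_{n_m+1}+3\sup_{j>m}|g_j^*(v)|$. Hence (4.5) has norm at most $C/(m+1)$.

*Step 3: general $N$ and $f$.* For $N\ge2$, choose $m$ with $n_m\le N-2<n_{m+1}$. Then

$$N\le3(m+1)M_{m+1}\le C(m+1)\gamma_N.$$

By (2.1), we get $\|f-S_Nf\|\le C(\gamma_N/N)\operatorname{Lip}f$ for every Lipschitz $f$. The case $N=1$ is trivial.

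Finally, for $f\in C[0,1]$ and $\delta>0$, there is $\tilde f$ with $\|f-\tilde f\|\le\omega(f,\delta)$ and $\operatorname{Lip}\tilde f\le2\omega(f,\delta)/\delta$. Taking $\delta=\gamma_N/N$ completes the proof. □

**Remark 4.1.** The function $\sigma$ in Theorem 4.2 is not monotone, and Theorem 4.1 gives no rate. We do not know whether a monotone $\sigma$ can generate a nondegenerate basis with $E_N=\mathcal O(N^{-\varepsilon})$ for some $\varepsilon>0$. Nor do we know whether the exponent in Theorem 3.1(ii) is sharp.

## 5 A multivariate lower bound

In two variables, the radial sums of [3, Theorem 5.2] approximate Lipschitz functions with error $\mathcal O(N^{-1/2})$, where $N$ is the total number of terms. We show that the corresponding order $N^{-1/d}$ is impossible for nondegenerate bases of neurons of Cybenko's type [4]. The notation of Section 2 now refers to $\Omega:=[0,1]^d$.

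**Theorem 5.1.** *Let $d\ge2$, and let $\sigma$ be a continuous sigmoidal function. Suppose that the functions $\phi_k(x)=\sigma(w_k\cdot x+b_k)$ form a Schauder basis of $C(\Omega)$, with $\inf_k\|\phi_k\|>0$. Then $N^{1/d}E_N\to\infty$. If, moreover, $\sigma$ is Lipschitz and $\tau(r)=\mathcal O(r^{-d-2})$, then $N^\varepsilon E_N\to\infty$ for every $\varepsilon>0$.*

*Proof.* Neurons with bounded weights form a bounded equicontinuous family, so (2.2) gives $|w_k|\to\infty$. For large $k$, write $\phi_k(x)=\sigma(|w_k|(\nu_k\cdot x-t_k))$ with $|\nu_k|=1$.

*Step 1: an avoided hyperplane.* Choose a nonzero $\mu\in\operatorname{span}\{\mu_1,\mu_2\}$ with $\mu(1)=0$. A measure is determined by its values on half-spaces, so $\mu\{\nu\cdot x>t\}\ne0$ for some unit vector $\nu$ and some $t$. Increasing $t$ slightly, we may assume that the hyperplane $\nu\cdot x=t$ is $|\mu|$-null and meets the interior of $\Omega$.

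No subsequence of $(\nu_k,t_k)$ tends to $\pm(\nu,t)$. Otherwise, dominated convergence would give $0=\mu(\phi_k)\to\pm\mu\{\nu\cdot x>t\}$.

Hence there are $\delta\in(0,1)$ and a small cube $B$ centered on this hyperplane, whose $\delta$-neighborhood lies in $\Omega$, such that every large $k$ satisfies one of the following:

(A) $|\nu_k-\nu|\ge\delta$ and $|\nu_k+\nu|\ge\delta$;

(B) $|\nu_k\cdot y-t_k|\ge2\delta$ for all $y\in B$.

*Step 2: test functionals.* Take a real even Schwartz function $\kappa$, with $\kappa(0)>0$, whose Fourier transform is supported within distance $\delta/4$ of $\{\nu,-\nu\}$. For $m\ge1$ and $y\in B$, put

$$\lambda_y(g):=m^d\int_\Omega\kappa(m(x-y))g(x)\,dx.$$

We claim that, for every fixed $n$ and all large $k$,

$$|\lambda_y(\phi_k)|\le C_n\big(\tau(\delta|w_k|)+m^{-n}\big). \tag{5.1}$$

Extending the integral to $\mathbb R^d$ changes it by $\mathcal O(m^{-n})$. In case (A), the extended integral vanishes, because $\hat\kappa=0$ on the line $\mathbb R\nu_k$. In case (B), $\phi_k$ is within $\tau(\delta|w_k|)$ of a constant on $|x-y|\le\delta$, and $\int\kappa=0$. This proves (5.1).

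*Step 3: the trace estimate.* Choose $0<\rho\le\delta$ with $\kappa>0$ on $|x|\le\rho$. Let $y$ range over a $2\rho/m$-separated subset of $B$ with at least $cm^d$ points. The functions

$$f_y(x):=\max\{1-m|x-y|/\rho,\,0\}$$

have disjoint supports, and $\lambda_y(f_y)=c_0>0$ is independent of $m$ and $y$.

For large $N$, take $m:=c_1/E_N$, with $c_1$ so small that $\lambda_y(S_Nf_y)\ge c_0/2$. Summing over $y$, and using $\sum_y|\mu_k(f_y)|\le K$ and (5.1), we obtain

$$E_N^{-d}\le C_n\Big(1+\sum_{k\le N}\tau(\delta|w_k|)+NE_N^n\Big). \tag{5.2}$$

The right-hand side is $o(N)$, which proves the first assertion.

Now let $\sigma$ be Lipschitz, and fix $R$ with $\tau(R)<1/(2K)$. By (2.2), at most two of the neurons with $|w_k|\le r$ have $|b_k|\ge R+r\sqrt d$. The parameters $(w_k,b_k)$ of the others are uniformly separated. Thus $\mathcal O(r^{d+1})$ indices have $|w_k|\le r$.

If $\tau(r)=\mathcal O(r^{-d-2})$, it follows that $\sum_k\tau(\delta|w_k|)<\infty$. Then (5.2) gives $E_N\ge c_nN^{-1/(d+n)}$ for large $N$, and $n$ is arbitrary. □

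The second assertion applies to the logistic and Gompertz functions. We leave open whether any basis as in Theorem 5.1 exists.

## 6 Applications to the classical sigmoidal functions

For the usual sigmoidal functions, the nondegeneracy assumption in Theorem 3.1(iii) can be removed.

**Theorem 6.1.** *Let $\sigma(u)$ be one of the functions*

$$\frac1{1+e^{-u}},\qquad\frac{1+\tanh u}2,\qquad e^{-\alpha e^{-\beta u}}\ \ (\alpha,\beta>0),\qquad\frac12+\frac{\arctan u}\pi,\qquad\min\{1,\max\{u,0\}\}.$$

*Then no sequence $\sigma(w_kx+b_k)$, with $w_k,b_k\in\mathbb R$, is a Schauder basis of $C[0,1]$.*

*Proof.* After an affine change of $u$, the second function reduces to the first, and we may take $\alpha=\beta=1$. In every case $\sigma$ is nondecreasing and $\tau(r)=\mathcal O(1/r)$. Put $b_*:=1$ for the ramp function, and $b_*:=-1$ otherwise.

Suppose that $(\phi_k)$ is a $\sigma$-basis, and let $\mathcal N:=\{k:\|\phi_k\|\ge\sigma(b_*)\}$. By Lemma 3.1 and (3.3), there is a closed interval $J\subset(0,1)$ such that

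$$\sum_{k\in\mathcal N}\frac{\operatorname{osc}_J\phi_k}{\|\phi_k\|}<\infty.$$

We show that the sum over the remaining indices also converges. This will contradict Lemma 3.2.

Every neuron attains its maximum at an endpoint. By symmetry, it suffices to consider those attaining it at $0$. We write them as $\phi_k(x)=\sigma(b_k-w_kx)$, where $w_k\ge0$, $b_k<b_*$ and $\sigma(b_k)>0$. For such values of $b$, define

$$\Psi_b(y):=\frac{\sigma(b-sy)}{\sigma(b)},\qquad y\ge0,$$

with the scale $s=s(b)$ chosen as follows.

| $\sigma$ | $s(b)$ | $\Psi_b(y)$ |
|---|---|---|
| logistic | $1$ | $(1+e^{-b})/(1+e^{y-b})$ |
| Gompertz | $e^b$ | $\exp(-(e^{sy}-1)/s)$ |
| arctan | $-b$ | $\arctan\big(1/(s+sy)\big)/\arctan(1/s)$ |
| ramp | $b$ | $\max\{1-y,0\}$ |

In each case,

$$0\le\Psi_b(y)\le\frac2{1+y},\qquad\operatorname{Lip}\Psi_b\le2. \tag{6.1}$$

For the Gompertz function, put $z:=(e^{sy}-1)/s\ge y$ and note that $|\Psi_b'|=(1+sz)e^{-z}\le1$. The other cases are direct.

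The normalized neurons are $\Psi_{b_k}(\lambda_kx)$, with $\lambda_k:=w_k/s(b_k)$, and they are uniformly separated. By (6.1), only finitely many have $\lambda_k<1$.

Again by (6.1), the functions $\Psi_b(\lambda\,\cdot)$ with $1\le\lambda\le2$ form a relatively compact set in the sup norm on $[0,\infty)$. After a dilation by $2^n$, this shows that the number of $k$ with $2^n\le\lambda_k<2^{n+1}$ is bounded independently of $n$. Therefore, summing over these neurons,

$$\sum_k\frac{\operatorname{osc}_J\phi_k}{\|\phi_k\|}\le\sum_k\frac2{1+\lambda_k\min J}<\infty,$$

as required. □

**Remark 6.1.** The restriction to one neuron per basis element is essential. Each Faber–Schauder tent is a difference of two ramp neurons, and that basis has order $\mathcal O(1/N)$.

**Remark 6.2.** It is asked in [6] whether the functions $\sigma(2^nx-k)$ can form a basis of $C[0,1]$ for some smooth $\sigma$. For continuous sigmoidal $\sigma$ and $0\le k<2^n$, the answer is negative. The norms of these neurons are at least that of $\sigma(x)$, and their nodes are dense, contrary to Lemma 3.1.

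## References

[1] Chen, D., Degree of approximation by superpositions of a sigmoidal function, Approx. Theory Appl., 9:3 (1993), 17–28.

[2] Chen, H., Chen, T., Liu, R., A constructive proof and an extension of Cybenko's approximation theorem, Computing Science and Statistics, New York: Springer, (1992), 163–168.

[3] Costarelli, D., Spigler, R., Constructive approximation by superposition of sigmoidal functions, Anal. Theory Appl., 29:2 (2013), 169–196.

[4] Cybenko, G., Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems, 2 (1989), 303–314.

[5] Freeman, D., Powell, A.M., Taylor, M.A., A Schauder basis for $L_2$ consisting of non-negative functions, Math. Ann., 381 (2021); arXiv:2003.09576.

[6] Ganesh, A., Bose, B., Rajagopalan, A., Schauder bases for $C[0,1]$ using ReLU, Softplus and two sigmoidal functions, Trans. Mach. Learn. Res., (2025); arXiv:2506.07884.

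[7] Goebbels, S., On sharpness of error bounds for single hidden layer feedforward neural networks, arXiv:1811.05199.

[8] Johnson, W.B., Schechtman, G., A Schauder basis for $L_1(0,\infty)$ consisting of non-negative functions, Illinois J. Math., 59 (2015), 337–344.

[9] Lindenstrauss, J., Tzafriri, L., Classical Banach Spaces I, Berlin: Springer, 1977.

[10] Maiorov, V., Pinkus, A., Lower bounds for approximation by MLP neural networks, Neurocomputing, 25 (1999), 81–91.

[11] Petrushev, P., Bases consisting of rational functions of uniformly bounded degrees or more general functions, J. Funct. Anal., 174 (2000), 18–75.

[12] Whitney, H., Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc., 36 (1934), 63–89.
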